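\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{asu}{A}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\textbf{\Large High Dimensional Classification for Spatially Dependent Data without Eigenvalue Conditions}\\[6pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Linear discriminant analysis (LDA) of images must cope with many features and with strong dependence between neighbors. Guarantees for computationally feasible versions of LDA deteriorate with the condition number of the covariance, which typically diverges as resolution improves. We show that this can be avoided when the mean difference is sparse. Suppose that $p$ sites lie in a plane or on a surface, the class means differ at $s$ sites, and the noise is a Gaussian Markov random field. The field is unknown, and may be nonstationary and arbitrarily close to singular. From $n$ observations we construct a classifier with the minimax excess misclassification rate $s\log(ep/s)/n$, in time nearly linear in $p$. It applies Hotelling's test to the separators of a randomly placed nested dissection. In any spatial dimension we obtain the same rate for the usual autoregressive models. We also obtain it, up to logarithms and in polynomial time, for Mat\'ern covariances at irregular and densely spaced sites. In contrast, if only the discriminant direction is sparse, planar Markov fields are computationally as hard as unstructured covariances.
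\end{abstract}

\section{Introduction}

This paper concerns the task of telling patients from healthy subjects by their brain images, when a disease alters only a small part of the image. There are far more voxels than subjects, and neighboring voxels are strongly dependent. The dependence is useful, because unaffected voxels predict the noise at affected ones. We ask whether a feasible classifier can exploit it fully, however strong it is.

Let $Y\in\IR^p$ come with equal probability from $N(\mu_1,\Sigma)$ or $N(\mu_2,\Sigma)$, where $\Sigma$ is positive definite. Put
\[
\Delta=\mu_1-\mu_2\ne0,\qquad Q=\Sigma^{-1},\qquad C_p=\Delta^TQ\Delta .
\]
The Bayes rule projects $Y$ on the discriminant direction $Q\Delta$ and errs with probability $W_{OPT}=\Phi(-\sqrt{C_p}/2)$. For a rule $\hat\delta$ built from $n$ labelled observations, $W(\hat\delta)$ denotes its misclassification rate on a new observation, conditional on the training stage. The rule is asymptotically optimal if $W(\hat\delta)/W_{OPT}\to1$ in probability.

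Fisher's rule breaks down when $p\gg n$ \cite{BL}, and two kinds of sparsity have been used to repair it. One line of work assumes that $\Delta$ is sparse \cite{FF,Shao,FJY}. Another assumes that $Q\Delta$ is sparse \cite{CL,CZ}. Cai and Zhang \cite{CZ} attain the minimax excess risk $s\log p/n$ by linear programming, when $Q\Delta$ has $s$ nonzero entries and the eigenvalues of $\Sigma$ are bounded away from zero and infinity.

Li, Zhang and Maiti \cite{LZM} brought spatial statistics to this problem. They combined a sparse $\Delta$, which they preferred for its interpretability, with a parametric covariance such as the Mat\'ern, and fitted both by penalized likelihood. Their theory also requires bounded eigenvalues, which they justify by letting the spatial domain expand. In imaging, however, $p$ grows because a fixed object is sampled more finely. A finite element Mat\'ern field of order $\alpha$ on a mesh of width $h$ has a condition number of order $h^{-2\alpha}$. The existing guarantees are therefore weakest where dependence helps most.

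Removing eigenvalue conditions is largely a computational problem, and the closest results concern sparse regression. For covariates forming a Gaussian Markov random field of treewidth $t$, Kelner, Koehler, Meka and Rohatgi \cite{KKMR1} give a polynomial time method using about $st\log^3p$ observations. A square image has $t\asymp\sqrt p$, and they show that on such graphs no preconditioned Lasso avoids a power of $p$. For a design covariance with $D$ nonzero entries per row, they give a method with running time about $D^s$ times a polynomial. Attractive and walk-summable graphical models can be learned without condition number bounds \cite{KKMM}. For general covariances there is evidence that efficient regression needs at least about $s^2$ observations \cite{KKMR2,BDT}.

In this article we show that spatial classification with a sparse mean difference escapes these barriers. Our main result, Theorem~\ref{th:main}, covers \emph{every} Gaussian Markov random field on a planar grid, and on more general surfaces. For $C_p$ bounded below, it gives a rule with
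\[
\E W(\hat\delta)-W_{OPT}\le c\,\frac{s\log(ep/s)}{n},
\]
where $c$ does not depend on the covariance. This rate is minimax even when $\Sigma=I$ is known. The rule uses the locations of the sites but never estimates the full covariance, and its running time is nearly linear in $p$. To our knowledge, no polynomial time rule was known to be consistent over this class with $s$ times a power of $\log p$ observations.

The rule selects features by testing groups of sites, which we call windows. With single sites as windows this is the screening step of \cite{FF}. With balls it is the searchlight of Kriegeskorte, Goebel and Bandettini \cite{KGB}; see also graphlet screening \cite{JZZ}. We prove that balls are rate optimal for the usual autoregressive models but can miss the entire signal in a general Markov field. Our windows are long and thin. They combine George's nested dissection \cite{George} with a random shift as in Arora \cite{Arora}, and the matrix splitting behind them is that of \cite{AHMR}. What is new is that these windows carry all the discriminating information, while those that touch the signal are small on average.

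Section~\ref{sec:ws} analyzes screening with arbitrary windows. Section~\ref{sec:nd} gives the main theorem, the matching lower bound and the results for volumes. Section~\ref{sec:mat} treats the Mat\'ern model of \cite{LZM} at high resolution. Section~\ref{sec:dir} compares the two kinds of sparsity. All proofs are in the Supplementary Material.

\section{Classification using window screening (WS-LDA)}\label{sec:ws}

\subsection{Spatial models}

Feature $j$ is observed at a known site $x_j\in\IR^d$. We scale distances so that neighboring sites are within distance one.

\begin{asu}\label{a:growth}
For some $K$ and $\gamma\ge2$, every ball of radius $r\ge1$ contains at most $Kr^\gamma$ sites.
\end{asu}

\begin{asu}\label{a:markov}
The field is Markov: $Q_{ij}=0$ whenever $|x_i-x_j|>1$.
\end{asu}

Planar images and surfaces have $\gamma=2$, and volumes have $\gamma=3$. The set $S=\{j:\Delta_j\ne0\}$ has at most $s$ elements, where $1\le s\le p$. We assume nothing about its shape or about the sizes of the nonzero entries. The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise they depend only on $d$, $K$ and $\gamma$.

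We take $2m$ independent training observations from each class, with $m\ge2$ and $n=4m$. Unequal samples can be trimmed to this form. The data are split into two halves with $m$ observations per class. Within a half, $\hat\Delta$ is the difference of the sample means, $\hat\mu$ is their midpoint, and $\hat\Sigma$ is the pooled covariance on $f=2m-2$ degrees of freedom.

The squared Mahalanobis distance between the classes on a set $A$ of sites is
\[
C(A)=\Delta_A^T(\Sigma_{AA})^{-1}\Delta_A,\qquad C(\emptyset)=0 .
\]
We say that a rule \emph{has rate $\eps$} if
\begin{equation}\label{eq:rate}
\E W(\hat\delta)-W_{OPT}\le c\,(1+C_p^{-1/2})\,\eps
\end{equation}
and the rule is asymptotically optimal along every sequence of problems with $(1+C_p)\eps\to0$.

\subsection{The WS-LDA classifier}

Let $\cB$ be a finite list of nonempty sets of sites, possibly random but independent of the data. Let $\lambda\ge1$.

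\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{WS-LDA computing procedure}
\begin{enumerate}
\item For each $B\in\cB$ with $|B|+\lambda\le m/32$, compute Hotelling's statistic $T_B=\frac m2\hat\Delta_B^T(\hat\Sigma_{BB})^{-1}\hat\Delta_B$ from the first half.
\item Let $\hat A$ be the union of the tested windows with $T_B>10(|B|+\lambda)$.
\item If $1\le|\hat A|\le m/32$, compute $\hat\zeta=(\hat\Sigma_{\hat A\hat A})^{-1}\hat\Delta_{\hat A}$ from the second half and extend it by zeros. Otherwise set $\hat\zeta=0$.
\item With $\hat\mu$ from the second half, assign $Y$ to class 1 if $\hat\zeta^T(Y-\hat\mu)>0$ and to class 2 otherwise.
\end{enumerate}
\end{minipage}}
\end{center}

A matrix is \emph{supported on} $B$ if it vanishes outside $B\times B$. Consider any positive semidefinite matrices $Q_B$, supported on $B$, such that $\sum_{B\in\cB}Q_B\preceq Q$. They appear only in the analysis. Define
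\[
\eta=1-\frac1{C_p}\sum_{B\in\cB}\Delta^TQ_B\Delta,\qquad
V=\sum_{B\in\cB:\,B\cap S\ne\emptyset}(|B|+\lambda)+|\cB|e^{-\lambda}.
\]
Here $\eta$ is the share of $C_p$ that the windows do not account for, and $V$ measures the cost of screening.

\begin{thm}\label{th:oracle}
Let $\Sigma$ be any positive definite matrix and put $\eps=\E\eta+(1+\E V)/n$. Then
\[
\E|\hat A|\le\E V,\qquad \E\{C_p-C(\hat A)\}\le c(1+C_p)\eps,
\]
and WS-LDA has rate $\eps$. All constants are absolute.
\end{thm}

Many spatial models come with a splitting of $Q$ into local pieces.

\begin{asu}\label{a:local}
For a known $r\ge1$, the matrix $Q$ is a sum of positive semidefinite matrices, each supported on a set of diameter at most $r$.
\end{asu}

This holds for simultaneous autoregressions, diagonally dominant conditional autoregressions, and the finite element Mat\'ern fields of \cite{LRL}. Their coefficients may be unknown and may vary arbitrarily in space; see the remarks on the assumptions.

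\begin{corollary}\label{co:ball}
Assume A\ref{a:growth} and A\ref{a:local}. Take as windows the $p$ balls of radius $r$ centered at the sites, and let $\lambda\ge\log(ep/s)$. Then WS-LDA has rate $s\lambda/n$, with a constant that also depends on $r$.
\end{corollary}

The Markov property alone does not make small windows informative.

\begin{thm}\label{th:disc}
Let the sites be $\{1,\dots,N\}^2$, and let $2\le s\le N$ and $\xi>0$. There is a model satisfying A\ref{a:markov}, with $|S|=s$ and $C_p=1$, in which $C(B)\le\xi$ for every set $B$ of diameter less than $s-1$.
\end{thm}

The training data on $B$ are at Kullback--Leibler divergence $nC(B)/8$ from data with equal means. For small $\xi$, no test on such a window has appreciable power. A disc wide enough to see the signal contains order $s^2$ sites, and Hotelling's statistic needs more observations than sites. We therefore need windows of another shape.

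\section{Classification using nested dissection (ND-LDA)}\label{sec:nd}

\subsection{The random windows}

By appending zero coordinates we may assume $d\ge3$. Fix a depth $J\ge1$. Draw a uniformly distributed orthogonal matrix $O$ and, independently, a uniform point $U\in[0,2^J)^d$. Put $z_j=Ox_j+U$ and
\[
X_t=\{j:\text{ some coordinate of $z_j$ is at distance at most $1/2$ from }2^t\IZ\},\qquad 0\le t\le J .
\]
These sets decrease with $t$, and $X_0$ contains every site. A \emph{$t$-cube} is a set $2^t(u+[0,1]^d)$ with $u\in\IZ^d$. For a cube $R$, let $R^+$ be the set of $j$ such that $z_j$ is at $\ell_\infty$ distance at most $1/2$ from $R$. The windows of level $t$ are the nonempty sets
\begin{equation}\label{eq:win}
B_R=X_t\cap R^+,\qquad R\text{ a $(t+1)$-cube},\quad 0\le t<J .
\end{equation}
Thus $B_R$ consists of the sites near the walls of the $2^d$ subcubes of $R$. In a planar image it typically looks like a frame with crossbars. ND-LDA is WS-LDA with these windows.

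\subsection{Optimality for planar images and surfaces}

\begin{thm}\label{th:main}
Assume A\ref{a:growth} with $\gamma=2$, and A\ref{a:markov}. Let $J=\lceil\log_2n\rceil$ and $\lambda\ge\log(ep/s)$. Then ND-LDA satisfies the following, with $c$ depending only on $d$ and $K$.
\begin{itemize}
\item[(a)] \textbf{(selection)} $\E|\hat A|\le cs\lambda$ and $\E\{C_p-C(\hat A)\}\le c(1+C_p)s\lambda/n$.
\item[(b)] \textbf{(risk)} $\E W(\hat\delta)-W_{OPT}\le c(1+C_p^{-1/2})s\lambda/n$.
\item[(c)] \textbf{(optimality)} If $(1+C_p)s\lambda/n\to0$, then $W(\hat\delta)/W_{OPT}\to1$ in probability.
\item[(d)] \textbf{(computation)} The expected number of arithmetic operations is at most $c\{np\log(np)+n^3\}$.
\end{itemize}
\end{thm}

Expectations are over the data and the dissection, for each fixed $(\mu_1,\mu_2,\Sigma)$. The choice $\lambda=\log(ep)$ requires no knowledge of $s$. The rate comes from a balance special to two dimensions. A given site lies in a window of level $t$ with probability about $2^{-t}$, and that window contains about $2^t$ sites. Each level therefore contributes a bounded expected size per affected site.

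The matching lower bound is of a standard type; compare \cite{CZ}. We include it to cover every sparsity level.

\begin{thm}\label{th:lower}
Let $p\ge3$ and $2\le s\le p$. For every rule there is a model with $\Sigma=I$, $C_p=1$ and $|S|\le s$ such that
\[
\E W(\hat\delta)-W_{OPT}\ge c\min\{1,\ s\log(ep/s)/n\}.
\]
\end{thm}

Hence ND-LDA with $\lambda=\log(ep/s)$ is minimax rate optimal over the models of Theorem~\ref{th:main} with $C_p\ge1$. An unknown planar Markov field costs only a constant factor relative to known white noise.

\subsection{Volumes}

Join two sites of $S$ if they are within distance one, and call the connected components \emph{clusters}. Let $w$ be one plus the largest diameter of a cluster, so that $w\le s$.

\begin{thm}\label{th:vol}
Assume A\ref{a:growth} and A\ref{a:markov}, and let $\lambda\ge\log(ep/s)$. For any $J\ge1$, ND-LDA has rate
\[
\frac{s\lambda}{n}+\frac{s\,2^{J(\gamma-2)}}{n}+\frac{w}{2^J}.
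\]
\end{thm}

For $\gamma=3$ and $2^J\asymp\sqrt{nw/s}$, the rate is $s\lambda/n+\sqrt{sw/n}$. With $C_p$ bounded, $n\gg s(\lambda+w)$ then suffices for asymptotic optimality. In the worst case this is of order $s^2$, apart from the logarithmic term. The next result shows that a better choice of windows cannot lower that exponent.

\begin{thm}\label{th:blind}
Let the sites be $\{1,\dots,N\}^d$ with $d\ge3$. Let $k\ge2$ and $r$ be integers with $dk^4\le r\le N$, and let $\xi>0$. Let $\cB$ be a random list of at most $e^k/20$ windows, each with at most $r^{d-1}/(e^2dk^2)$ sites. There is a fixed model satisfying A\ref{a:markov}, with $|S|\le dkr$ and $C_p=1$, such that
\[
P\{C(B)\le\xi\text{ for all }B\in\cB\}\ge0.9 .
\]
\end{thm}

Take $k\asymp\log p$ and $r\asymp s/\log p$. Then, for $\log^5p\ll s\le N$, any polynomial number of windows chosen in advance must include some with order $s^{d-1}/\log^{d+1}p$ sites in order to see every signal. This limits window screening. It is not a lower bound for all efficient algorithms.

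\section{Classification using multiscale contrasts (MC-LDA)}\label{sec:mat}

The Mat\'ern model of \cite{LZM} is generally not Markov, and a nugget effect also destroys the Markov property. For this model we replace windows by localized linear combinations of sites. Neither A\ref{a:growth} nor A\ref{a:markov} is needed. Let $M_\nu(u)=2^{1-\nu}u^\nu K_\nu(u)/\Gamma(\nu)$, with $M_\nu(0)=1$.

\begin{asu}\label{a:mat}
$\Sigma_{ij}=\sigma^2M_\nu(\kappa|x_i-x_j|)+\tau^21\{i=j\}$. For known $0<\nu_0\le\nu_1$ and $H\ge np$, we have $\nu\in[\nu_0,\nu_1]$ and $\tau^2\in[0,H]$, while $\sigma^2$, $\kappa$ and all distances between distinct sites lie in $[1/H,H]$.
\end{asu}

All four covariance parameters are unknown. In this section constants depend only on $d$, $\nu_0$ and $\nu_1$.

\begin{lemma}\label{le:frame}
Under A\ref{a:mat}, one can compute in polynomial time, from the sites and parameters, vectors $h_1,\dots,h_N\in\IR^p$ with $h_i^T\Sigma h_i=1$ such that each site lies in the support of at most $c\log H$ of them and
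\[
v^T\Sigma^{-1}v\le c\log H\sum_{i=1}^N(h_i^Tv)^2\qquad\text{for all }v\in\IR^p .
\]
Moreover, $\lambda_{\min}(\Sigma)\ge H^{-c}$.
\end{lemma}

Apart from those at the coarsest scale, the $h_i$ annihilate polynomials of low degree. Contrasts with this property at scattered sites are familiar from samplets \cite{HM}, and thresholding multiscale coefficients under correlated noise goes back to \cite{JS}. The point of the lemma is that its constant does not depend on how irregularly the sites are placed.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{MC-LDA computing procedure}
\begin{enumerate}
\item Using the first half, minimize $\log\det\Sigma'+\mathrm{tr}(\Sigma'^{-1}\hat\Sigma)$ over a grid of mesh $H^{-c_0}$ in the parameter set of A\ref{a:mat}. Call the result $\tilde\Sigma$.
\item Construct the vectors $h_i$ of Lemma~\ref{le:frame} for $\tilde\Sigma$.
\item Using the second half, soft threshold each $h_i^T\hat\Delta$ at $\sqrt{30\log(eN)/m}$, obtaining $\hat b_i$. Let $\tilde\Delta$ minimize $\sum_i(h_i^Tv-\hat b_i)^2$ over $v$.
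\item Classify as in WS-LDA, with $\hat\zeta=\tilde\Sigma^{-1}\tilde\Delta$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{thm}\label{th:mat}
Assume A\ref{a:mat} and let $c_0$ be a sufficiently large constant. Then MC-LDA has rate $s\log^3H/n$ and runs in time polynomial in $H$.
\end{thm}

When $n\le p$ and $H$ is a power of $p$, the rate is $s\log^3p/n$. This covers expanding and fixed domains in any dimension, with or without a nugget.

\section{Sparse mean difference and sparse discriminant direction}\label{sec:dir}

Under A\ref{a:growth} and A\ref{a:markov}, a sparse $\Delta$ makes $Q\Delta$ sparse. One might expect Theorem~\ref{th:main} to hold under this weaker condition. The next theorem shows that the planar structure then gives no computational help. Take the $p=4k^2$ sites $\frac12\{0,\dots,2k-1\}^2$, which satisfy A\ref{a:growth} with $\gamma=2$.

\begin{thm}\label{th:sim}
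Given $k$, $H\ge1$ and $\xi\in(0,1)$, there is a randomized map $\Psi:\IR^k\to\IR^p$, computable in polynomial time, with the following property. Let $\Sigma_0$ be any $k\times k$ covariance with eigenvalues in $[1/H,H]$, and let $C_0=\Delta_0^T\Sigma_0^{-1}\Delta_0\le H$. Then there are $\Delta$ and $\Sigma$ satisfying A\ref{a:markov} such that
\begin{itemize}
\item[(a)] $Q\Delta$ and $\Sigma_0^{-1}\Delta_0$ have equally many nonzero entries, and $|C_p-C_0|\le\xi$;
\item[(b)] $\Psi$ carries $N(\pm\Delta_0/2,\Sigma_0)$ to within total variation distance $\xi$ of $N(\pm\Delta/2,\Sigma)$.
\end{itemize}
\end{thm}

Consider the problem of testing
\begin{equation}\label{eq:pca}
N(0,I_k)\quad\text{against}\quad N\bigl(0,\ I_k-(1-\tfrac1{2s})vv^T\bigr),
\end{equation}
where the unknown $v$ has $s$ entries equal to $\pm s^{-1/2}$ and the rest zero. This is sparse principal component analysis with a negative spike. For $s\ll\sqrt k$, efficient tests are conjectured to need about $s^2$ observations, and low-degree lower bounds support the conjecture \cite{KKMR2,BDT}. We adapt the reductions of those papers from regression to classification.

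\begin{corollary}\label{co:hard}
Suppose a polynomial time rule using $n$ observations has $\E W-W_{OPT}\le0.01$ for every model on these sites that satisfies A\ref{a:markov}, has $1\le C_p\le4$, and has at most $s$ nonzero entries in $Q\Delta$. Then \eqref{eq:pca} has a polynomial time test using $O\{(n+\log k)\log k\}$ observations, with error probabilities tending to zero as $k\to\infty$.
\end{corollary}

Under the conjecture, and ignoring logarithms, efficient classification of planar Markov fields needs $s^2$ observations when the direction is sparse. It needs only $s$ when the mean difference is sparse.

\section{Conclusion and discussion}

For planar and surface data, the Markov property and a sparse mean difference suffice for fast, minimax rate optimal classification. No parametric form, stationarity or eigenvalue bound is needed. The choice of sparsity made in \cite{LZM} for interpretability thus also has a computational justification.

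The selected set $\hat A$ retains the discriminating information, but it does not estimate $S$. It includes unaffected sites that serve to cancel noise. Recovery of $S$ is impossible in this generality: the proof of Theorem~\ref{th:disc} exhibits mean differences with disjoint supports at arbitrarily small Mahalanobis distance.

Two cases remain unresolved. For volumes that satisfy A\ref{a:markov} but not A\ref{a:local}, we do not know whether an efficient rule can improve on order $s^2$ observations. By Theorem~\ref{th:blind}, a screening rule would have to choose its windows from the data. For the Mat\'ern model, our bound exceeds the lower bound by logarithmic factors. Finally, the numerical constants in the procedures were chosen for the proofs, and we have not studied their finite sample performance.

\section*{Remarks on the assumptions}

\textbf{Remarks on A\ref{a:growth} and A\ref{a:markov}.} Any subset of $\IZ^d$, $d\ge2$, with interaction radius $b\ge1$ satisfies A\ref{a:growth} after rescaling, with $\gamma=d$ and $K=(3b)^d$. Arbitrary masks are therefore allowed. A quasi-uniform mesh on a surface in $\IR^3$ has $\gamma=2$ if the area inside each ball of radius $r$ is $O(r^2)$. The constant $K$ then reflects the amount of folding.

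\medskip\noindent
\textbf{Remarks on A\ref{a:local}.} If $L$ is a sum of local positive semidefinite matrices and $G$ has finite range, then $G^TLG$ is again such a sum. Taking $L$ diagonal gives all simultaneous autoregressions of finite range. A diagonally dominant Markov precision matrix equals
\[
\sum_{i<j}|Q_{ij}|\,\{e_i+\mathrm{sign}(Q_{ij})e_j\}\{e_i+\mathrm{sign}(Q_{ij})e_j\}^T
\]
plus a nonnegative diagonal matrix. The fields of \cite{LRL} have $Q=(LD^{-1})^{\alpha-1}L$, where $\alpha$ is a positive integer, $D$ is positive diagonal, and $L$ is a sum of positive semidefinite element matrices. With $G=(D^{-1}L)^{\lfloor\alpha/2\rfloor}$, this is $G^TDG$ for even $\alpha$ and $G^TLG$ for odd $\alpha$. In mesh units, the radius $r$ does not grow under refinement.

\clearpage
\begin{center}\textbf{\Large Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

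\section{Proofs for classification using WS-LDA}

For a direction $\hat\zeta$, define
\[
\rho=\frac{\hat\zeta^T\Delta}{(C_p\,\hat\zeta^T\Sigma\hat\zeta)^{1/2}},\qquad
e(\hat\zeta)=(\hat\zeta-Q\Delta)^T\Sigma(\hat\zeta-Q\Delta),
\]
with $\rho=0$ if $\hat\zeta=0$. Thus $\rho$ is the cosine of the angle between $a=\Sigma^{1/2}\hat\zeta$ and $b=\Sigma^{-1/2}\Delta$. The inequality $\bigl|a/|a|-b/|b|\bigr|\le2|a-b|/|b|$ gives
\begin{equation}\label{eq:cos}
1-\rho\le2e(\hat\zeta)/C_p ,
\end{equation}
which also holds when $\hat\zeta=0$.

\begin{lemma}\label{le:risk}
Let $\hat\zeta$ be independent of $\hat\mu$. If $\eps\ge1/n$ and $\E(1-\rho)\le c(1+1/C_p)\eps$, then the rule based on $\hat\zeta^T(Y-\hat\mu)$ has rate $\eps$.
\end{lemma}

\begin{proof}
In the two classes, $Y-\hat\mu\sim N(\pm\Delta/2,\{1+1/(2m)\}\Sigma)$. Put $h=\sqrt{C_p}/2$ and $\Lambda=1-\rho\{1+1/(2m)\}^{-1/2}\in[0,2]$. Then
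\[
\bar W:=\E(W\mid\hat\zeta)=\Phi\{-h(1-\Lambda)\},\qquad \E\Lambda\le c(1+1/C_p)\eps .
\]
Clearly $\bar W-W_{OPT}\le h\Lambda$. We also have $\bar W-W_{OPT}\le2\Lambda$. This is trivial for $\Lambda>1/2$, and for $\Lambda\le1/2$ the difference is at most $h\Lambda\phi(h/2)\le\Lambda$, where $\phi=\Phi'$. Using the first bound for $C_p<1$ and the second for $C_p\ge1$ proves \eqref{eq:rate}.

The Mills ratio bound $\phi(x)/\Phi(-x)\le1+\max(x,0)$ gives
\[
0\le\log(\bar W/W_{OPT})\le h(1+h)\Lambda .
\]
For $C_p\ge1$ the right side has mean at most $cC_p\eps$. For $C_p<1$ its mean is at most $c\min(C_p^{1/2},\eps C_p^{-1/2})\le c\sqrt\eps$. So $\bar W/W_{OPT}\to1$ in probability when $(1+C_p)\eps\to0$. Since $W/W_{OPT}-1\ge0$, Markov's inequality conditional on $\hat\zeta$ gives the same for $W$.
\end{proof}

\begin{lemma}\label{le:test}
Let $B$ be a tested window, $b=|B|$ and $x=b+\lambda$. If $B\cap S=\emptyset$, then $P(T_B>10x)\le2e^{-x}$. In all cases $C(B)P(T_B\le10x)\le88x/m$.
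\end{lemma}

\begin{proof}
By \cite[Theorem 5.2.2]{And}, $T_B$ has the law of $fZ_1/Z_2$, where $Z_1\sim\chi^2_b(\delta)$ with $\delta=mC(B)/2$, and $Z_2\sim\chi^2_{f-b+1}$ is independent of $Z_1$. By \cite[Lemma 1]{LM}, each of the events $\chi^2_k>k+2\sqrt{kx}+2x$ and $\chi^2_k<k-2\sqrt{kx}$ has probability at most $e^{-x}$.

If $B\cap S=\emptyset$, then $\delta=0$. As $b\le x\le f/32$, we get $P(Z_1>5x)\le e^{-x}$ and $P(Z_2<f/2)\le e^{-x}$. This proves the first claim.

If $\delta>0$, represent $Z_1\ge(\sqrt\delta+Z)^2$ with $Z$ standard normal. The inequalities of Chebyshev and Markov give
\[
P(T_B\le10x)\le P(Z_1<\delta/4)+P\{Z_2/f\ge\delta/(40x)\}\le(4+40x)/\delta .
\]
Multiplying by $C(B)=2\delta/m$ proves the second claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:oracle}}]
\emph{Step 1: screening.} Condition on $\cB$. By Lemma~\ref{le:test}, a window disjoint from $S$ contributes at most $2|B|e^{-|B|-\lambda}\le e^{-\lambda}$ to the expected size of $\hat A$. Hence $\E(|\hat A|\mid\cB)\le V$.

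The matrix $(\Sigma_{AA})^{-1}$ is a Schur complement of $Q$, so
\begin{equation}\label{eq:var}
C(A)=\min\{y^TQy:\ y_A=\Delta_A\}.
\end{equation}
If $y_A=\Delta_A$ and $B\subset A$, then $y^TQ_By=\Delta^TQ_B\Delta$. Consequently
\begin{equation}\label{eq:add}
C(A)\ge\sum_{B\in\cB:\,B\subset A}\Delta^TQ_B\Delta .
\end{equation}
In particular $\Delta^TQ_B\Delta\le C(B)$, and both vanish if $B\cap S=\emptyset$. Applying \eqref{eq:add} to $\hat A$ gives
\[
C_p-C(\hat A)\le\eta C_p+\sum_{B\cap S\ne\emptyset}C(B)\,1\{B\text{ is not selected}\}.
\]
If $V\le m/32$, every window meeting $S$ is tested, and Lemma~\ref{le:test} bounds the mean of the last sum by $88V/m$. If $V>m/32$, then $C_p-C(\hat A)\le C_p\le32C_pV/m$. Averaging over $\cB$ yields $\E\{C_p-C(\hat A)\}\le c(1+C_p)\eps$.

\emph{Step 2: the discriminant.} Condition on $\hat A=A$ and put $a=|A|$. We claim that
\begin{equation}\label{eq:fisher}
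\E(1-\rho\mid\hat A=A)\le c\Bigl\{\frac{C_p-C(A)}{C_p}+\Bigl(1+\frac1{C_p}\Bigr)\frac{a+1}{m}\Bigr\}.
\end{equation}
This is immediate if $a=0$ or $a>m/32$. Otherwise define, from the second half,
\[
v=\Sigma_{AA}^{-1/2}\Delta_A,\qquad \hat v=\Sigma_{AA}^{-1/2}\hat\Delta_A,\qquad G=\Sigma_{AA}^{-1/2}\hat\Sigma_{AA}\Sigma_{AA}^{-1/2}.
\]
Then $\hat v\sim N(v,2I/m)$, and $fG$ is an independent standard Wishart matrix. Expanding the quadratic form gives
\[
e(\hat\zeta)=C_p-C(A)+|G^{-1}\hat v-v|^2 .
\]
The least singular value of an $f\times a$ standard Gaussian matrix is below $\sqrt f-\sqrt a-t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Taking $t=\sqrt f/4$ shows that $\lambda_{\min}(G)\ge1/4$, except with probability $e^{-f/32}\le32/m$. When $\lambda_{\min}(G)\ge1/4$ we have $|G^{-1}\hat v-v|^2\le16|\hat v-Gv|^2$. Since $\E(G-I)^2=(a+1)I/f$,
\[
\E|\hat v-Gv|^2=2a/m+(a+1)C(A)/f .
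\]
Use \eqref{eq:cos} on this event and $1-\rho\le2$ on its complement to obtain \eqref{eq:fisher}.

By Step 1, $\E(1-\rho)\le c(1+1/C_p)\eps$. The midpoint $\hat\mu$ is independent of $(\hat\Delta,\hat\Sigma)$ because the class sizes are equal. Lemma~\ref{le:risk} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{co:ball}}]
Assign each summand in A\ref{a:local} to the ball centered at one of its sites. This gives $\sum_BQ_B=Q$, so $\eta=0$. With $b=Kr^\gamma$, each ball has at most $b$ sites, and at most $sb$ balls meet $S$. Hence $V\le sb(b+\lambda)+pe^{-\lambda}\le cs\lambda$.
\end{proof}

\section{Proofs for classification using ND-LDA}

Let $Q^{(t)}$ be $(\Sigma_{X_tX_t})^{-1}$, extended by zeros to a $p\times p$ matrix. Thus $Q^{(0)}=Q$.

\begin{lemma}\label{le:split}
Under A\ref{a:markov}, for every $O$ and $U$ there are positive semidefinite matrices $Q_B$, supported on the windows \eqref{eq:win}, with $Q=\sum_BQ_B+Q^{(J)}$.
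\end{lemma}

\begin{proof}
We prove the following property by induction, constructing the $Q_B$ along the way:
\begin{equation}\label{eq:ind}
Q^{(t)}_{ij}\ne0\quad\Longrightarrow\quad i,j\in R^+\text{ for some $t$-cube }R .
\end{equation}
For $t=0$, A\ref{a:markov} gives $|z_i-z_j|\le1$, so a unit cube containing the midpoint of $z_i$ and $z_j$ will do.

Assume \eqref{eq:ind} for some $t<J$, and let $I=X_t\setminus X_{t+1}$. For $i\in I$, every coordinate of $z_i$ is farther than $1/2$ from $2^{t+1}\IZ$. So $i$ belongs to $R^+$ for exactly one $(t+1)$-cube $R$, and the sets $I_R=I\cap R^+$ partition $I$.

Suppose that $i\in I_R$ and $Q^{(t)}_{ij}\ne0$. The $t$-cube supplied by \eqref{eq:ind} lies in a $(t+1)$-cube, which must be $R$ by uniqueness. Hence $j\in X_t\cap R^+=B_R$. In particular $Q^{(t)}_{II}$ is block diagonal with blocks indexed by the $I_R$. The Schur complement formula therefore reads
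\[
Q^{(t+1)}=Q^{(t)}-\sum_RQ_{B_R},\qquad
Q_{B_R}=Q^{(t)}_{\cdot,I_R}\bigl(Q^{(t)}_{I_RI_R}\bigr)^{-1}Q^{(t)}_{I_R,\cdot}\,,
\]
with $Q_{B_R}=0$ if $I_R$ is empty. Each $Q_{B_R}$ is positive semidefinite and supported on $B_R\subset R^+$. This proves \eqref{eq:ind} for $t+1$. Summing the identity over $t$ proves the lemma.
\end{proof}

\begin{lemma}\label{le:count}
Assume A\ref{a:growth}, and let $\cB_t$ be the list of windows of level $t$. For each site $j$,
\[
\E\,\#\{B\in\cB_t:j\in B\}\le c\,2^{-t},\qquad
\E\sum_{B\in\cB_t:\,j\in B}|B|\le c\,2^{t(\gamma-2)} .
\]
\end{lemma}

\begin{proof}
Given $O$, the coordinates of $z_j$ are independent and uniform modulo $2^t$. So $P(j\in X_t)\le d2^{-t}$. A site belongs to at most $2^d$ windows of level $t$, and to none unless it lies in $X_t$. This proves the first bound.

Two sites $i,j$ in a common window of level $t$ are at distance $r\le3\sqrt d\,2^t$. For any pair at such a distance we claim that
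\begin{equation}\label{eq:pair}
P(i,j\in X_t)\le c\,2^{-t}/\max(1,r).
\end{equation}
Only $r>1$ needs proof. The event requires axes $a,b$ such that $z_{ia}$ and $z_{jb}$ are both within $1/2$ of $2^t\IZ$. For $a\ne b$ this has probability $4^{-t}\le c2^{-t}/r$.

For $a=b$, the $a$th coordinate of $O(x_i-x_j)$ must be within distance one of $2^t\IZ$. That coordinate has density proportional to $(1-u^2/r^2)^{(d-3)/2}$ on $[-r,r]$, which is at most $c/r$ because $d\ge3$. At most $6\sqrt d+3$ points of $2^t\IZ$ are within distance one of $[-r,r]$. The requirement on $O$ thus has probability at most $c/r$. Given $O$, the requirement on $z_{ja}$ has probability $2^{-t}$. Summing over $a,b$ proves \eqref{eq:pair}.

Now group the sites $i$ into dyadic shells around $x_j$. By A\ref{a:growth} and \eqref{eq:pair},
\[
\E\sum_{B\in\cB_t:\,j\in B}|B|\le2^d\sum_{i:\,|x_i-x_j|\le3\sqrt d\,2^t}P(i,j\in X_t)
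\le c\,2^{-t}\sum_{0\le l\le t+c}2^{l(\gamma-1)}\le c\,2^{t(\gamma-2)} .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{th:main} and \ref{th:vol}}]
We apply Theorem~\ref{th:oracle} with the matrices of Lemma~\ref{le:split}, for which $\eta C_p=\Delta^TQ^{(J)}\Delta$.

Write $\Delta=\sum_l\Delta^{(l)}$, with one term for each cluster. By A\ref{a:markov}, distinct terms are orthogonal with respect to $Q$. Let $\Delta'$ be the sum of the terms whose clusters meet $X_J$. Since $Q^{(J)}$ is supported on $X_J$ and $Q^{(J)}\preceq Q$,
\[
\eta C_p=\Delta'^TQ^{(J)}\Delta'\le\sum_l\Delta^{(l)T}Q\Delta^{(l)}\,1\{\text{cluster $l$ meets }X_J\}.
\]
Fix a site $j$ in a cluster. If the cluster meets $X_J$, some coordinate of $z_j$ is within $w$ of $2^J\IZ$. This has probability at most $2dw2^{-J}$. Hence $\E\eta\le2dw2^{-J}$.

Summing the first bound of Lemma~\ref{le:count} over all sites gives $\E\sum_{B\in\cB_t}|B|\le cp2^{-t}$. In particular $\E|\cB|\le cp$. Summing the same bound over $j\in S$ and over $t$ shows that at most $cs$ windows meet $S$ on average. Together with the second bound of the lemma, these give
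\[
\E V\le cs\lambda+cpe^{-\lambda}+c\sum_{t<J}\min\{s2^{t(\gamma-2)},\ p2^{-t}\}.
\]
For $\gamma=2$ the last sum is at most $cs\log(ep/s)$. For $\gamma>2$ it is at most $cs2^{J(\gamma-2)}$. As $pe^{-\lambda}\le s$, Theorem~\ref{th:vol} follows.

If $\gamma=2$ and $2^J\ge n$, then $\E V\le cs\lambda$ and $\E\eta\le cs/n$. This proves (a)--(c) of Theorem~\ref{th:main}.

For (d), the expected number of pairs $(B,j)$ with $j\in B$ is at most $cp$. Sorting them forms the windows in $cp\log(np)$ expected operations. A tested window has $|B|\le n$ and costs at most $cn|B|^2$ operations. By Lemma~\ref{le:count},
\[
\E\sum_B|B|^2=\sum_j\E\sum_{B\ni j}|B|\le cpJ .
\]
The final discriminant costs at most $cn^3$ operations.
\end{proof}

\section{Proofs for classification using MC-LDA}

\begin{proof}[\textbf{Proof of Lemma \ref{le:frame}}]
Identify $a\in\IR^p$ with the measure $\sum_ja_j\delta_{x_j}$, and write $\hat a(\omega)=\sum_ja_je^{-\mathrm i\omega^Tx_j}$. Let $\alpha=\nu+d/2$ and $\kappa_l=2^l\kappa$. Define
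\[
\|a\|_l^2=\tau^2|a|^2+\varphi\int|\hat a(\omega)|^2(\kappa_l^2+|\omega|^2)^{-\alpha}d\omega,
\]
where $\varphi\int(\kappa^2+|\omega|^2)^{-\alpha}d\omega=\sigma^2$. The Mat\'ern spectral representation gives $\|a\|_0^2=a^T\Sigma a$. Also $\|a\|_{l+1}\le\|a\|_l\le2^\alpha\|a\|_{l+1}$.

Fix a smooth $\chi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. Put $\chi_{lu}(x)=\chi(\kappa_lx-u)$ for $u\in\IZ^d$. Call $a$ a \emph{contrast} if it annihilates all polynomials of degree at most $g=\lceil\alpha\rceil$.

\emph{Step 1: two estimates.} We show that
\begin{align}
\sum_u\|\chi_{lu}a\|_l^2&\le c\|a\|_l^2&&\text{for all }a,\label{eq:loc}\\
\|a\|_0&\le c\|a\|_l&&\text{for contrasts supported in }\{|\kappa_lx-u|_\infty\le2\}.\label{eq:mom}
\end{align}
The nugget terms satisfy both inequalities trivially. For the integrals we rescale so that $\kappa_l=1$.

For fixed $\omega$, the numbers
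\[
\widehat{\chi_{lu}a}(\omega)=(2\pi)^{-d}\int\hat\chi(\theta)\,\hat a(\omega-\theta)\,e^{-\mathrm iu^T\theta}d\theta
\]
are the Fourier coefficients of the periodization of $\hat\chi(\theta)\hat a(\omega-\theta)$. Parseval's identity and the Cauchy--Schwarz inequality give
\[
\sum_u|\widehat{\chi_{lu}a}(\omega)|^2\le c\int|\hat\chi(\theta)|\,|\hat a(\omega-\theta)|^2d\theta .
\]
Integrate against $(1+|\omega|^2)^{-\alpha}\le2^\alpha(1+|\theta|^2)^\alpha(1+|\omega-\theta|^2)^{-\alpha}$. The rapid decay of $\hat\chi$ gives \eqref{eq:loc}.

For \eqref{eq:mom}, translate so that $u=0$, and put $E^2=\int|\hat a|^2(1+|\omega|^2)^{-\alpha}d\omega$. It suffices to prove $\int|\hat a|^2|\omega|^{-2\alpha}d\omega\le cE^2$. This is clear on $|\omega|\ge1$. On $|\omega|\le1$, each derivative of $\hat a$ of order $g+1$ is, up to a unit factor, the integral of $\psi(x)x^\beta e^{-\mathrm i\omega^Tx}$ against $a$. Here $\psi$ is a fixed smooth cutoff equal to one on $[-2,2]^d$. These functions have bounded Sobolev norm of order $\alpha$, so the derivatives are at most $cE$ by Cauchy--Schwarz. The derivatives of order at most $g$ vanish at zero. Hence $|\hat a(\omega)|\le cE|\omega|^{g+1}$ on $|\omega|\le1$, which proves \eqref{eq:mom}.

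\emph{Step 2: a decomposition.} Consider the vectors supported on the sites in the cube $\{|\kappa_lx-u|_\infty\le1\}$, with the norm $\|\cdot\|_l$. In this space let $P_{lu}$ be the orthogonal projection whose kernel is the subspace of contrasts. It has rank at most $c$, does not increase $\|\cdot\|_l$, and preserves moments of degree at most $g$. Define
\[
A_la=\sum_uP_{lu}(\chi_{lu}a),\qquad D_{lu}a=(A_{l+1}-P_{lu})(\chi_{lu}a).
\]
By A\ref{a:mat} there is $1\le L\le c\log H$ such that each cube of level $L$ contains at most one site. Such a cube supports no nonzero contrast, so $A_L=I$. Since $\sum_uD_{lu}=A_{l+1}-A_l$,
\begin{equation}\label{eq:dec}
a=\sum_uP_{0u}(\chi_{0u}a)+\sum_{l<L}\sum_uD_{lu}a .
\end{equation}
Only boundedly many cubes of level $l+1$ meet a cube of level $l$. Hence $D_{lu}$ has rank at most $c$, and its range consists of contrasts supported in $\{|\kappa_lx-u|_\infty\le2\}$. By \eqref{eq:mom}, the equivalence of consecutive norms, and \eqref{eq:loc} at level $l+1$,
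\[
\|D_{lu}a\|_0\le c\|D_{lu}a\|_l\le c\|\chi_{lu}a\|_l .
\]
Applying \eqref{eq:loc} at each level shows that the squared $\|\cdot\|_0$ norms of the terms in \eqref{eq:dec} sum to at most $cL\|a\|_0^2$.

\emph{Step 3: the vectors $h_i$.} List a $\|\cdot\|_0$-orthonormal basis of the range of each of the maps $a\mapsto P_{0u}(\chi_{0u}a)$ and $D_{lu}$. At most $cpL$ of these maps are nonzero, and all are computed by linear algebra from Mat\'ern matrices. Each site lies in at most $cL$ supports. By Step 2, every $a$ can be written as $\sum_it_ih_i$ with $\sum_it_i^2\le cL\,a^T\Sigma a$. Taking $a=\Sigma^{-1}v$ gives
\[
v^T\Sigma^{-1}v=\sum_it_i\,h_i^Tv\le(cL\,v^T\Sigma^{-1}v)^{1/2}\Bigl\{\sum_i(h_i^Tv)^2\Bigr\}^{1/2},
\]
which is the asserted inequality.

Finally, $\|e_j\|_L^2\ge\sigma^24^{-L\nu}$ and $\sum_u\chi_{Lu}(x_j)^2\ge3^{-d}$. Each $\chi_{Lu}a$ involves at most one site, so \eqref{eq:loc} gives $a^T\Sigma a\ge\|a\|_L^2\ge H^{-c}|a|^2$.
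\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:mat}}]
\emph{Step 1: the covariance.} The representation
\[
M_\nu(u)=\Gamma(\nu)^{-1}\int_0^\infty t^{\nu-1}e^{-t-u^2/(4t)}dt
\]
shows that $M_\nu(u)$ has bounded derivatives in $\nu\in[\nu_0,\nu_1]$ and in $\log u$. So the entries of $\Sigma$ are $H^c$-Lipschitz in the parameters. Since $\lambda_{\min}(\Sigma)\ge H^{-c}$, for large $c_0$ the grid contains a matrix $\Sigma_*$ with $e^{-1/n}\Sigma\preceq\Sigma_*\preceq e^{1/n}\Sigma$, and such that samples of size $f$ from $N(0,\Sigma)$ and $N(0,\Sigma_*)$ are within total variation distance $1/n$.

The criterion defining $\tilde\Sigma$ is equivalent to the likelihood of such a sample. Let $\Sigma'$ be a grid point, and let $l_1,\dots,l_p$ be the eigenvalues of $\Sigma_*^{-1}\Sigma'$. Apply Markov's inequality to the square root of the likelihood ratio. Under $\Sigma_*$, the probability that $\Sigma'$ has at least the likelihood of $\Sigma_*$ is at most
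\[
\prod_i\{\cosh(\tfrac12\log l_i)\}^{-f/2}.
\]
If $\xi\le1$ and some $|\log l_i|>\xi$, this is at most $e^{-f\xi^2/20}$. The grid has at most $H^c$ points. Take $\xi^2=c\log H/n$ with $c$ large. We may assume $\xi\le1$, since otherwise the hypothesis of Lemma~\ref{le:risk} is trivial. A union bound shows that, with probability at least $1-2/n$ under $\Sigma$,
\begin{equation}\label{eq:rel}
e^{-2\xi}\Sigma\preceq\tilde\Sigma\preceq e^{2\xi}\Sigma .
\end{equation}

\emph{Step 2: the mean.} Condition on a first half for which \eqref{eq:rel} holds. Each $h_i^T\hat\Delta$ is normal with mean $b_i=h_i^T\Delta$ and variance at most $2e^2/m\le15/m$. By Lemma~\ref{le:frame}, $N\le cp\log H$, and at most $cs\log H$ of the $b_i$ are nonzero.

Soft thresholding moves a value by at most the threshold, so $\E(\hat b_i-b_i)^2\le c\log H/m$ for all $i$. If $b_i=0$, the Gaussian tail bound gives $\E\hat b_i^2\le c/(mN)$. Thus $\E|\hat b-b|^2\le cs\log^2H/n$.

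The vector $(h_i^T\tilde\Delta)_i$ is the orthogonal projection of $\hat b$ onto a subspace containing $b$. It is therefore no farther from $b$ than $\hat b$ is. Lemma~\ref{le:frame} now gives
\[
\E\,(\tilde\Delta-\Delta)^T\tilde\Sigma^{-1}(\tilde\Delta-\Delta)\le cs\log^3H/n .
\]
Write $\hat\zeta-Q\Delta=\tilde\Sigma^{-1}(\tilde\Delta-\Delta)+(\tilde\Sigma^{-1}-Q)\Delta$. By \eqref{eq:rel}, $\E e(\hat\zeta)\le cs\log^3H/n+c\xi^2C_p$. Apply \eqref{eq:cos}, and use $1-\rho\le2$ when \eqref{eq:rel} fails. This gives $\E(1-\rho)\le c(1+1/C_p)s\log^3H/n$, and Lemma~\ref{le:risk} applies. Every step involves at most $H^c$ matrices of size at most $H^c$, which gives the running time.
\end{proof}

\section{Proofs for the lower bounds and the reduction}

\begin{proof}[\textbf{Proof of Theorem \ref{th:lower}}]
The sparse Varshamov--Gilbert bound \cite[Lemma 4.10]{Mas} provides unit vectors $v_1,\dots,v_N$, orthogonal to $e_1$, with at most $s-1$ nonzero entries each, pairwise distances at least $1/2$, and $\log N\ge cs\log(ep/s)$. We may assume $N\ge4$, using $\pm e_2,\pm e_3$ when $s\log(ep/s)$ is bounded. Put
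\[
\xi^2=\tfrac12\min(1,n^{-1}\log N),\qquad \Delta_l=(1-\xi^2)^{1/2}e_1+\xi v_l,\qquad \mu_1=-\mu_2=\Delta_l/2 .
\]
The training laws have pairwise Kullback--Leibler divergences at most $n\xi^2/2\le\frac14\log N$. By Fano's inequality, every estimator of $l$ errs with probability at least $1/4$ for some $l$.

Let $g_l$ be the Bayes rule of model $l$, and let $\phi_p$ be the standard normal density on $\IR^p$. A rule $g$ has excess risk
\[
\mathcal E_l(g)=e^{-1/8}\int_{g\ne g_l}|\sinh(\Delta_l^Ty/2)|\,\phi_p(y)\,dy .
\]
For $l\ne l'$, the angle $\vartheta$ between $\Delta_l$ and $\Delta_{l'}$ lies in $[\xi/2,\pi/2]$. In the plane they span, $g_l$ and $g_{l'}$ differ on a double wedge of angle $\vartheta$. The middle third of this wedge outside the unit disc has Gaussian measure at least $c\vartheta$. On it, $|\Delta_l^Ty|$ and $|\Delta_{l'}^Ty|$ are at least $\sin(\vartheta/3)$, and $g$ differs from one of the two Bayes rules. Hence $\mathcal E_l(g)+\mathcal E_{l'}(g)\ge c\xi^2$.

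Estimate $l$ by minimizing $\mathcal E_l(\hat\delta)$. Whenever this estimate is wrong, the true excess risk is at least $c\xi^2/2$. The theorem follows.
\end{proof}

The remaining proofs use one construction. Strong couplings force a connected set of sites to behave as a single variable. Gaussian models are transferred from a graph minor to the full graph in a similar way in \cite{KKMR1}.

Call sets $P_1,\dots,P_k$ of sites \emph{wires} if they are disjoint, each is connected in the neighbor graph, and any two contain a pair of neighbors. In each $P_a$ choose a spanning tree and a root $o_a$. For $a<b$ choose neighbors $i_{ab}\in P_a$ and $i_{ba}\in P_b$. For a positive definite $k\times k$ matrix $\Omega$ and $M\ge p$, define the symmetric matrix $Q_M$ by
\[
y^TQ_My=M\sum_{\text{tree edges }ij}(y_i-y_j)^2+\sum_{j\notin\bigcup_aP_a}y_j^2+\sum_a\Omega_{aa}y_{o_a}^2+2\sum_{a<b}\Omega_{ab}\,y_{i_{ab}}y_{i_{ba}} .
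\]
Only neighbors interact in $Q_M$. Let $F$ be the invertible linear map that sends $y$ to its root values, followed by $\sqrt M$ times its increments along tree edges, followed by its values off the wires.

\begin{lemma}\label{le:wire}
(a) $\|F^{-T}Q_MF^{-1}-\Omega\oplus I_{p-k}\|\le3k^2\|\Omega\|\sqrt{p/M}$.

(b) For any $k\ge2$ wires and any $\xi\in(0,1)$, there is a model satisfying A\ref{a:markov}, with $S=P_1$ and $C_p=1$, such that $C(B)\le\xi$ whenever $B$ misses some wire.
\end{lemma}

\begin{proof}
(a) Let $|Fy|=1$. For $i\in P_a$, summing increments along the tree gives $|y_i-y_{o_a}|\le\sqrt{p/M}\le1$. Hence $|y_{i_{ab}}y_{i_{ba}}-y_{o_a}y_{o_b}|\le3\sqrt{p/M}$. These products are the only terms in which the two quadratic forms differ.

(b) Take $\Omega=(1-\xi/2)\mathbf 1\mathbf 1^T+(\xi/2)I$. By (a), $Q=Q_M$ is positive definite for large $M$. If $y$ equals $t_a$ on each $P_a$ and zero elsewhere, then $y^TQy=t^T\Omega t$. So $\Delta=1_{P_1}$ has $C_p=1$. If $B$ misses $P_1$, then $C(B)=0$. If $B$ misses $P_a$ with $a\ne1$, then $y=1_{P_1}-1_{P_a}$ agrees with $\Delta$ on $B$ and has $y^TQy=\xi$. Now apply \eqref{eq:var}.
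\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:disc}}]
On the boundary of $\{1,\dots,s\}^2$, let $P_1$ be the bottom side, $P_2$ the rest of the left side, and $P_3$ the remainder. These are wires. Each point of $P_3$ lies on the top or the right side, so it is at distance at least $s-1$ from all of $P_1$ or from all of $P_2$. A set of diameter less than $s-1$ therefore misses a wire. Apply Lemma~\ref{le:wire}(b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:blind}}]
Independently of $\cB$, draw hubs $u_a$, $1\le a\le k$, and junctions $u_{ab}=u_{ba}$, $a<b$, independently and uniformly from $\{1,\dots,r\}^d$. Let $\mathcal G$ be the event that no two of these points agree on any axis. Then $P(\mathcal G)\ge1-dk^4/(2r)\ge1/2$.

For $a\ne b$, let $\pi_{ab}$ be the lattice path from $u_a$ to $u_{ab}$ that adjusts one coordinate at a time. It takes the axes in increasing order if $a<b$ and in decreasing order if $a>b$. Let $P_a$ be the union of the paths $\pi_{ab}$, with the junctions $u_{ab}$, $b<a$, removed. Then $|P_1|\le dkr$.

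We check that these sets are wires on $\mathcal G$. Each point of a path takes at least $d-1$ of its coordinates from the two endpoints. Since $d\ge3$, paths with no common endpoint are disjoint, and a path contains no junction other than its own. Now let $a<b$, and let $y$ lie on the segment of $\pi_{ab}$ along axis $i$ and on the segment of $\pi_{ba}$ along axis $j$. For any axis $l\notin\{i,j\}$, both paths must take $y_l$ from the junction, which requires $j<l<i$. Such an axis exists, so $j<i$. Then $\pi_{ab}$ takes $y_j$ from the junction, and $\pi_{ba}$ takes $y_i$ from it. Thus $y=u_{ab}$. It follows that the $P_a$ are disjoint and connected. The junction $u_{ab}\in P_a$ is a neighbor of its predecessor on $\pi_{ba}$, which lies in $P_b$.

Without conditioning on $\mathcal G$, a fixed site lies on $\pi_{ab}$ with probability at most $dr^{1-d}$. So a fixed window $B$ of the allowed size meets $\pi_{ab}$ with probability at most $(ek)^{-2}$. If $B$ meets every $P_a$, there is a map $a\mapsto b(a)\ne a$ such that $B$ meets every $\pi_{a,b(a)}$. For a given map, at least $k/2$ of these paths have distinct junctions. They also have distinct hubs, so they are independent. Therefore
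\[
P(B\text{ meets every }P_a)\le k^k(ek)^{-k}=e^{-k}.
\]
Given $\mathcal G$, the probability that some window of $\cB$ meets every wire is at most $2/20$. Hence some fixed system of wires has this probability at most $0.1$. Apply Lemma~\ref{le:wire}(b) to that system.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:sim}}]
Double the coordinates, so that neighbors are within distance two. For $0\le a<k$ put
\[
P_a=\{(2i,2a+1):0\le i<k\}\cup\{(2a+1,2i):0\le i<k\}.
\]
These sets are disjoint. The sites $(2b,2a+1)\in P_a$ and $(2b+1,2a)\in P_b$ are neighbors, and the case $a=b$ shows that $P_a$ is connected. So the $P_a$ are wires.

Define $\Psi(y_0)=F^{-1}(y_0,Z)$, where $Z\sim N(0,I_{p-k})$ is independent noise. This map depends on $M$ but not on $\Sigma_0$ or $\Delta_0$. Take
\[
\Omega=\Sigma_0^{-1},\qquad Q=Q_M,\qquad \beta=(\Omega\Delta_0,0),\qquad \Delta=Q^{-1}F^T\beta .
\]
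The vector $Q\Delta=F^T\beta$ has the entries of $\Omega\Delta_0$ at the roots and is zero elsewhere.

Put $G=\Omega\oplus I$ and $G_M=F^{-T}Q_MF^{-1}$. In the coordinates $Fy$, the output of $\Psi$ has law $N(\pm G^{-1}\beta/2,G^{-1})$, and the Markov model has law $N(\pm G_M^{-1}\beta/2,G_M^{-1})$. Also $C_0=\beta^TG^{-1}\beta$ and $C_p=\beta^TG_M^{-1}\beta$. The eigenvalues of $G$ lie in $[1/H,H]$, and $|\beta|\le H$.

By Lemma~\ref{le:wire}(a), $\delta=\|G_M-G\|\le3k^2H\sqrt{p/M}$. Once $\delta\le1/(2H)$, the matrix $G_M$ is positive definite and $\|G_M^{-1}-G^{-1}\|\le2H^2\delta$. Then $|C_p-C_0|\le2H^4\delta$, and the Kullback--Leibler divergence between the two laws is at most $c(pH^2+H^7)\delta^2$. By Pinsker's inequality, a value of $M$ polynomial in $k$, $H$ and $1/\xi$ gives both claims.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{co:hard}}]
For each $j\le k$, turn observations from \eqref{eq:pca} into a labelled sample by adding $\pm e_j/2$. The same observations serve for every $j$. Apply $\Psi$ with $H=4s$ and $\xi=0.001/(n+2)$, and train the given rule. New points are also passed through $\Psi$.

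Under the null, every classifier, randomized or not, has error at least $\Phi(-1/2)>0.30$. Under the alternative, $\Sigma_0^{-1}=I+(2s-1)vv^T$. If $v_j\ne0$, then $\Sigma_0^{-1}e_j$ has at most $s$ nonzero entries, and $C_0=3-1/s\in[2,3]$. The Bayes error is then below $0.24$. By Theorem~\ref{th:sim}, the trained rule has expected excess risk at most $0.02$. By Markov's inequality its error is at most $0.28$ with probability at least $1/2$.

Repeat the training on $O(\log k)$ independent samples. By Hoeffding's inequality, $O(\log k)$ further observations estimate the errors of all the resulting rules to within $0.005$, with probability tending to one. Reject the null if some estimated error is below $0.29$. Both error probabilities tend to zero.
\end{proof}

\end{document}
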